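# The Exact Error Probability of Community Detection and Matrix Completion with Two-Sided Graph Side-Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Tan and Suh introduced a model in which user communities, movie genres and a set of atypical movies must be recovered from sparse noisy ratings and two similarity graphs. Their bounds on the sample complexity leave a gap when the two genres have different noise levels. In that regime, under sparse sampling, we determine the minimax error probability up to a factor \(1+o(1)\), however small it is, and attain it in polynomial time. We also obtain the optimal error exponent above the recovery threshold, the stretched-exponential decay rate of the success probability below it, and the threshold itself. Whenever the earlier bounds differ, the threshold lies strictly below the earlier achievability bound, by a factor that can approach two.

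**Key words.** Community detection, matrix completion, stochastic block model, error exponent, strong converse.

**AMS subject classifications.** 62C20, 60F10, 68Q87.

## 1. Introduction

A recommender system sees only a small fraction of its users' ratings, but it often knows which users are friends and which items are alike. Ahn et al. [3] measured how many ratings a social graph can replace. Zhang, Tan and Suh [14] added an item graph. In their model there are two equal communities of users, two equal genres of movies, and an unknown set of atypical movies that appeal to the "wrong" community. All three must be recovered exactly.

Theorems 3.1 and 3.3 of [14] give a sample probability above which the error probability vanishes and one below which it tends to one. The two differ when identifying the genres is the hardest part of the task, and closing this gap is the first open problem of [14]. We answer the finer question of what the smallest error probability is at a given sample probability.

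**Main Contributions.**

1. We give a formula for the minimax error probability with relative error \(o(1)\), and a polynomial-time estimator that attains it (Theorem 3.1). This covers the critical window and every sparse sampling rate above it. It allows all matrix shapes considered in [14], and either graph may be uninformative.
2. We find the exponents on both sides of the threshold (Theorem 3.2). The genre exponent changes form at a second critical sampling rate, below which the union bound is not tight.
3. We obtain the sharp threshold (Corollary 3.3). Its genre term lies strictly between the two genre terms of [14].

**Related Works.** The later version of [14] gives a sharp threshold when there are no atypical movies, but retains the gap for the present model. The efficient algorithm MC2G [13] is proved optimal up to a constant factor in sample size.

For a single graph, the exact recovery threshold is due to [1, 9], and its general Chernoff–Hellinger form to [2]. Extensions cover labeled edges [12], bipartite graphs [16] and node attributes [4, 8]. Sima, Zhao and Huang [10] showed that exact balance does not move the threshold of a block model with i.i.d. node features, and the same authors found the optimal error rate in a special case [15]. These works suggest the form of Corollary 3.3. They do not give Theorems 3.1 and 3.2.

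Several ingredients of our proofs are borrowed. The scheme of a spectral start, votes on held-out data and local correction follows Mossel, Neeman and Sly [9]. So do the ideas that node statistics are nearly independent and that unreliable nodes are poorly connected. Comparison with genie-aided scores appears in [2, 8], and refinement under a balance constraint in [11]. The tail estimates use the method of Bahadur and Rao [5], and the exponent calculation parallels Gallager's [7]. The new step is to compare the full problem with an independent extreme-value problem, with an error that is negligible relative to the error probability itself.

**Outline.** Section 2 recalls the model and Section 3 states the results. Sections 4 and 5 prove achievability and the converse. Two calculations are deferred to the appendices.

## 2. Problem statement

### 2.1. Notation

We write \([a]=\{1,\dots,a\}\). The letters \(c,C\) denote positive constants that may change from line to line, and \(f\asymp g\) means \(cg\le f\le Cg\). Inequalities are asserted for large \(n\). We use Harris's inequality: increasing functions of independent random variables are nonnegatively correlated.

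### 2.2. Model

The model is that of [14], written with signs. There are \(n\) users and \(m\) movies, with \(m=\omega(\log n)\) and \(n=\omega(\log m)\). The parameter \(\xi=(x,y,s)\) has three parts:

- \(x\in\{\pm1\}^n\) marks men (\(+1\)) and women, and \(\sum_i x_i=0\).
- \(y\in\{\pm1\}^m\) marks action (\(+1\)) and romance movies, and \(\sum_j y_j=0\).
- \(s\in\{\pm1\}^m\) is arbitrary. The nominal rating of movie \(j\) by user \(i\) is \(x_is_j\), and movie \(j\) is atypical if \(s_j\ne y_j\).

As in [14], the parameter space \(\Xi\) consists of the triples with \(\sum_{i\le n/2}x_i>0\) and \(\sum_{j\le m/2}y_j>0\).

Movie \(j\) has noise level \(\theta_j=\theta_A\) or \(\theta_R\), according to its genre. The threshold for \(\theta_A=\theta_R\) is settled in [14], so we fix \(0<\theta_R<\theta_A<1/2\). The opposite order is symmetric.

### 2.3. Observations

The learner sees three independent objects.

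1. The ratings \(V_{ij}=x_is_jW_{ij}\). The \(W_{ij}\) are independent and equal \(1,-1,0\) with probabilities \(p(1-\theta_j),\,p\theta_j,\,1-p\).
2. A user graph \(G_1\) with independent edges. Their probability is \(\alpha_1=a_1\log n/n\) within a community and \(\beta_1=b_1\log n/n\) across.
3. A movie graph \(G_2\), defined likewise from the genres with \(\alpha_2=a_2\log m/m\) and \(\beta_2=b_2\log m/m\).

Here \(a_r,b_r>0\) are fixed, and \(I_r=(\sqrt{a_r}-\sqrt{b_r})^2\) may be zero.

Users and movies are both called *nodes*. Each pair of nodes carries one variable, either an edge indicator or a \(W_{ij}\). Two nodes are *adjacent* if this variable is nonzero, which has probability at most \(\bar p=\max\{p,\alpha_1,\beta_1,\alpha_2,\beta_2\}\).

### 2.4. Objective

Estimators know the model parameters and may be randomized. We study
\[
P^*=\inf_\phi P_{\rm err}(\phi),\qquad P_{\rm err}(\phi)=\max_{\xi\in\Xi}\mathbb P_\xi\big(\phi(V,G_1,G_2)\ne\xi\big).
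\]

## 3. Main results

The two theorems assume
\[
p\to0,\qquad np=\Omega(\log m),\qquad\text{and either } I_1>0\text{ or } mp=\Omega(\log n). \tag{3.1}
\]
This excludes only dense sampling and rates of smaller order than the threshold.

Put \(g_r=\log\frac{\alpha_r(1-\beta_r)}{\beta_r(1-\alpha_r)}\) and \(\kappa_j=\log\frac{1-\theta_j}{\theta_j}\). Let \(\ell(1)=\log\frac{1-\theta_A}{1-\theta_R}\), \(\ell(0)=0\) and \(\ell(-1)=\log\frac{\theta_A}{\theta_R}\). The following *scores* measure the evidence against the true labels \(x_i\), \(y_j\) and \(s_j\):
\[
\begin{aligned}
U_i&=-g_1\sum_{i'}G_1(i,i')x_ix_{i'}-\sum_j\kappa_jW_{ij},\\
L_j&=-g_2\sum_{j'}G_2(j,j')y_jy_{j'}-y_j\sum_i\ell(W_{ij}),\\
S_j&=-\kappa_j\sum_iW_{ij}.
\end{aligned}
\]
They fall into six classes.

| class \(k\) | scores | size \(N_k\) | partner \(\bar k\) | scale \(w_k\) |
|---|---|---|---|---|
| 1, 2 | \(U\) of men, of women | \(n/2\) | 2, 1 | \(mp+\log n\) |
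| 3, 4 | \(L\) of action, of romance movies | \(m/2\) | 4, 3 | \(np\) |
| 5, 6 | \(S\) of action, of romance movies | \(m/2\) | 5, 6 | \(np\) |

Let \(Z_k\) be a score of class \(k\). Its law does not depend on \(\xi\).

To break ties, we *smooth* each score by adding an independent uniform variable on \((-\iota,\iota)\). Here \(\iota\in(0,1)\), and \(2\iota\) is smaller than every possible nonzero value of \(|Z|\) or \(|Z\pm Z'|\) for scores \(Z,Z'\). Writing \(\tilde Z_k\) for the smoothed score, define
\[
F_k(z)=N_k\,\mathbb P(\tilde Z_k>z),\qquad q_k(u)=\sup\{z:F_k(z)\ge u\},
\]
with \(q_k(u)=-\infty\) for \(u>N_k\). Finally, let
\[
\Psi=1-e^{-F_5(0)}\int_0^\infty e^{-u-F_2(-q_1(u))}\,du\int_0^\infty e^{-u-F_4(-q_3(u))}\,du. \tag{3.2}
\]
This expression involves only the laws of single scores.

**Theorem 3.1.** *Under (3.1),*
\[
P^*=(1+o(1))\Psi .
\]
*The polynomial-time estimator \(\hat\phi\) of Subsection 4.1 satisfies \(P_{\rm err}(\hat\phi)=(1+o(1))\Psi\).*

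For the exponents, let \(\nu_A=1-2\sqrt{\theta_A(1-\theta_A)}\) and define \(\nu_R\) likewise, so that \(\nu_A<\nu_R\). For \(t\in[0,1]\), let
\[
\begin{aligned}
\tau(t)&=1-\theta_A^{1-t}\theta_R^t-(1-\theta_A)^{1-t}(1-\theta_R)^t,\\
I_2(t)&=a_2+b_2-a_2^tb_2^{1-t}-a_2^{1-t}b_2^t.
\end{aligned}
\]
Then \(I_2(\frac12)=I_2\), and \(\tau(\frac12)\) is the quantity \(\tau_{AR}\) of [14]. Set
\[
D_U=\frac{I_1}2+\frac{(\nu_A+\nu_R)mp}{2\log n},\qquad D_S=\frac{\nu_Anp}{\log m},\qquad D(t)=\frac{I_2(t)}2+\frac{\tau(t)np}{\log m},
\]
together with \(D_G=\max_tD(t)\) and \(D_M=\min\{D_S,D_G\}\).

**Theorem 3.2.** *Assume (3.1) and fix \(\epsilon\in(0,1)\).*

*(a) If \(\min\{D_U,D_M\}\ge1+\epsilon\), then*
\[
-\log P^*=(1+o(1))\min\big\{2(D_U-1)\log n,\ (D_S-1)\log m,\ E_G\log m\big\},
\]
*where*
\[
E_G=\max_{0\le t\le1}\frac{D(t)-1}{\max\{t,1-t\}}.
\]

*(b) If \(\min\{D_U,D_M\}\le1-\epsilon\), then for every fixed \(\gamma\in(0,\epsilon)\),*
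\[
\max\{n^{1-D_U-\gamma},m^{1-D_M-\gamma}\}\le-\log(1-P^*)\le n^{1-D_U+\gamma}+m^{1-D_M+\gamma}.
\]

**Corollary 3.3.** *For \(|\epsilon|<1\), let*
\[
p_\epsilon=\max\left\{\frac{(2(1+\epsilon)-I_1)\log n}{(\nu_A+\nu_R)m},\ \frac{(1+\epsilon)\log m}{\nu_An},\ \min_{0<t<1}\frac{(2(1+\epsilon)-I_2(t))\log m}{2\tau(t)n}\right\}.
\]
*For fixed \(\epsilon\in(0,1)\), we have \(P^*\to0\) if \(p\ge p_\epsilon\), and \(P^*\to1\) if \(p\le p_{-\epsilon}\).*

*Proof.* At \(p=p_{\pm\epsilon}\), condition (3.1) holds and \(\min\{D_U,D_M\}=1\pm\epsilon\), so Theorem 3.2 applies. Moreover, \(P^*\) is nonincreasing in \(p\), because the learner can erase ratings at random. ∎

**Remark 3.4.** Suppose \(I_2<2\), and measure \(p\) by \(\lambda=np/\log m\). The bounds of [14] have the same first two terms as Corollary 3.3. Their third terms are the outer members of
\[
\frac{1-I_2}{2\tau(1/2)}<\lambda^*:=\min_t\frac{2-I_2(t)}{2\tau(t)}<\frac{2-I_2}{2\tau(1/2)}.
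\]
For the left inequality, \(D\) is concave and vanishes at \(0\) and \(1\). Hence \(D(\frac12)>D_G/2=\frac12\) at \(\lambda=\lambda^*\).

For the right inequality, \(I_2'(\frac12)=0\), whereas
\[
\tau'(\tfrac12)=(\theta_A-\theta_R)\Big(\frac u{\sinh u}-\frac v{\sinh v}\Big)<0,
\]
because \(u=\frac12\log\frac{\theta_A}{\theta_R}\) exceeds \(v=\frac12\log\frac{1-\theta_R}{1-\theta_A}\).

If \(I_2=0\) and \(\theta_R\to0\), the ratio of the right member to \(\lambda^*\) tends to \(1+\sqrt{1-\theta_A}\). This is close to two when \(\theta_A\) is small.

**Remark 3.5.** A union bound over swaps of two movies gives the exponent \(2D(\frac12)-2\), which is the choice \(t=\frac12\) in \(E_G\). By concavity, this choice is optimal exactly when \(|D'(\frac12)|\le2D(\frac12)-2\), that is, when
\[
\lambda\ge\lambda_{\rm cr}:=\frac{2-I_2}{2\tau(1/2)-|\tau'(1/2)|}.
\]
Above the threshold we also have \(E_G>D_G-1\). Thus exact balance makes genre errors polynomially rarer than they would be if each movie were tested separately.

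**Example 3.6 (\(n=m\)).** Take \(I_1=I_2=0\) and \((\theta_A,\theta_R)=(0.1,0.01)\). The genre term dominates, and [14] places the threshold for \(\lambda\) between about \(20.5\) and \(40.9\). Its value is \(\lambda^*\approx39.6\). At \(\lambda=40.9\) the error probability is already below \(m^{-0.05}\). The union bound has the correct exponent only from \(\lambda_{\rm cr}\approx63.0\) onward.

## 4. Proof of Achievability

### 4.1. The estimator \(\hat\phi\)

**Stage 1.** Split the users into three fixed groups \(\mathcal U_0,\mathcal U_1,\mathcal U_2\) of nearly equal size, and the movies into \(\mathcal V_0,\mathcal V_1,\mathcal V_2\). When \(I_1>0\), put
\[
A_{ii'}=\frac{2G_1(i,i')-\alpha_1-\beta_1}{\alpha_1-\beta_1}\quad(i\ne i'),\qquad A_{ii}=1,
\]
so that \(\mathbb EA=xx^\top\).

A *vote* \(T\to T'\) labels each node of a target group \(T'\) from the current labels of a source group \(T\). There are three kinds.

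- Movies to users: \(\hat x_i=\operatorname{sign}\sum_{j\in T}\hat s_jV_{ij}\).
- Users to users: \(\hat x_i=\operatorname{sign}\sum_{i'\in T}\hat x_{i'}A_{ii'}\).
- Users to movies: choose the sign and genre for which \(s_j(1-2\theta_j)\) is nearest to \((p|T|)^{-1}\sum_{i\in T}\hat x_iV_{ij}\).

If \(I_1>0\) and \(mp<\log n\), label \(\mathcal U_0\) by the signs of a leading eigenvector of \(A[\mathcal U_0,\mathcal U_0]\), and vote along
\[
\mathcal U_0\to\mathcal U_1\to\mathcal U_2\to\mathcal U_0\to[m].
\]
Otherwise, use a leading left singular vector of \(V[\mathcal U_0,\mathcal V_0]\), and vote along
\[
\mathcal U_0\to\mathcal V_1\to\mathcal U_1\to\mathcal V_0\to\mathcal U_2\to\mathcal V_2\to\mathcal U_0 .
\]
In both schedules no pair of nodes is used twice, and every node ends with a label obtained by a vote.

**Stage 2.** Perform the following round twice. From the current labels and all the data, compute
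\[
\begin{aligned}
h^U_i&=g_1\sum_{i'}G_1(i,i')\hat x_{i'}+\sum_j\hat\kappa_j\hat s_jV_{ij},\qquad h^S_j=\sum_i\hat x_iV_{ij},\\
h^L_j&=g_2\sum_{j'}G_2(j,j')\hat y_{j'}+\frac{\ell(1)+\ell(-1)}2\sum_i|V_{ij}|+\frac{\ell(1)-\ell(-1)}2|h^S_j|,
\end{aligned}
\]
where \(\hat\kappa_j\) corresponds to the genre \(\hat y_j\). Declare the \(n/2\) users with the largest \(h^U\) to be men, and the \(m/2\) movies with the largest \(h^L\) to be action movies. Set \(\hat s_j=\operatorname{sign}h^S_j\). Break all ties uniformly and independently.

At the end, replace \((\hat x,\hat s)\) by \((-\hat x,-\hat s)\) if \(\sum_{i\le n/2}\hat x_i<0\).

### 4.2. Notations and Definitions

Let \(w=\min_kw_k\), which tends to infinity, and let \(w_v\) be the scale of node \(v\). Define
\[
\Lambda_k(t)=\log\mathbb Ee^{tZ_k},\qquad z_k(t)=\Lambda_k'(t),\qquad J_k(t)=tz_k(t)-\Lambda_k(t).
\]
Uniformly for \(t\in[0,1]\),
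\[
\begin{gathered}
\Lambda_k''(t)\asymp w_k,\qquad \log N_k\le Cw_k,\\
\Lambda_k(t)=\Lambda_{\bar k}(1-t)+o(1),\qquad z_k(t)=-z_{\bar k}(1-t)+o(1).
\end{gathered}\tag{4.1}
\]
The first line follows from (3.1). Indeed, a score is a sum of independent terms that are usually zero and whose nonzero values have constant order.

For the second line, the rating part of \(\Lambda_k\) has the form \(\log\sum P^{1-t}Q^t\), and passing to the partner class exchanges \(P\) and \(Q\). For \(k\le4\), the graph part is
\[
N_k\log\big[(1-\beta+\beta e^{tg})(1-\alpha+\alpha e^{-tg})\big]-\log(1-\alpha+\alpha e^{-tg}).
\]
The bracket is invariant under \(t\mapsto1-t\). The last term and its derivative are \(o(1)\).

Expanding the logarithms also gives
\[
\begin{gathered}
\Lambda_1(\tfrac12)=-D_U\log n+o(w_1),\qquad \Lambda_5(\tfrac12)=-D_S\log m+o(np),\\
\Lambda_3(t)=-D(t)\log m+o(np).
\end{gathered}\tag{4.2}
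\]

**Lemma 4.1.** *For fixed \(K\), uniformly in \(t\in[0,1]\) and \(|h|\le K\),*
\[
F_k(z_k(t)+h)\asymp\frac{N_ke^{-J_k(t)}}{1+t\sqrt{w_k}}.
\]
*Consequently,*
\[
F_k(z-K)\le C_KF_k(z+K)\qquad\text{for all }z\le z_k(1). \tag{4.3}
\]

*Proof.* Smoothing moves a score by less than one, so it suffices to treat \(Z_k\). Let \(X=Z_k-z_k(t)\), and let \(\mathbb E_t\) denote expectation under the law tilted by \(e^{tZ_k}\). Then
\[
\mathbb P(X>h)=e^{-J_k(t)}\,\mathbb E_t[e^{-tX};X>h].
\]
Under the tilted law, \(X\) is a centered sum of independent bounded terms, with variance of order \(w_k\). Its Berry–Esseen error is therefore \(O(w_k^{-1/2})\).

Each unit interval has tilted probability \(O(w_k^{-1/2})\). Summing over unit intervals bounds the expectation by \(C\min\{1,1/(t\sqrt{w_k})\}\).

For the lower bound, take the interval that starts at \(h\) and has length \(C_0+\min\{\sqrt{w_k},1/t\}\). For a large constant \(C_0\), its tilted probability is at least \(c\min\{1,1/(t\sqrt{w_k})\}\), and \(e^{-tX}\ge c\) on it.

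This proves (4.3) for \(z\ge z_k(0)\). For smaller \(z\), both sides have order \(N_k\). ∎

**Lemma 4.2.** *Fix \(r\), and take \(r\) distinct scores from classes 1–5. Let \(E_l\) be the event that the \(l\)-th smoothed score exceeds a given level, which is at most \(z_k(1)\) for its class \(k\). Then:*

*(a) \(\mathbb P(\bigcap E_l)\le C\prod\mathbb P(E_l)\).*

*(b) Requiring two specified nodes among those involved to be adjacent multiplies this bound by \(\bar p\).*

*(c) If the scores belong to distinct nodes, then \(\mathbb P(\bigcap E_l)=(1+O(\bar p))\prod\mathbb P(E_l)\).*

*Proof.* Let \(Y\) collect the variables on pairs of involved nodes. Changing \(Y\) moves each score by \(O(r)\). By (4.3), \(\mathbb P(E_l\mid Y)\le C\,\mathbb P(E_l)\).

Given \(Y\), scores of different nodes are independent. Two scores of the same node must be \(L_j\) and \(S_j\) for an action movie \(j\). The first increases and the second decreases in each \(W_{ij}\), so their events are nonpositively correlated by Harris's inequality. This proves (a) and (b).

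Since \(\mathbb P(Y\ne0)=O(\bar p)\), we also have \(\mathbb P(E_l\mid Y=0)=(1+O(\bar p))\mathbb P(E_l)\). Splitting according to whether \(Y=0\) gives (c). ∎

By (4.1), \(J_k(1)=z_k(1)+o(1)\) and \(J_k(\frac12)+J_{\bar k}(\frac12)=-2\Lambda_k(\frac12)+o(1)\). Taylor's formula at \(t=1\) gives \(z_k(1)\ge-2\Lambda_k(\frac12)+cw_k\). Since \(J_k'=O(w_k)\), we can fix \(\eta\in(0,\frac14)\) such that, for all \(k\),
\[
J_k(1-\eta)\ge J_k(\tfrac12)+J_{\bar k}(\tfrac12)+cw_k. \tag{4.4}
\]
Put
\[
\chi_k=F_k(z_k(1-\eta)),\qquad\mu_k=F_k(z_k(\tfrac12)),\qquad\mu^*=\max_{k\in\{1,3,5\}}\min\{\mu_k,\mu_{\bar k}\}.
\]
By passing to subsequences, it suffices to prove Theorem 3.1 when \(\mu^*\) is bounded and when \(\mu^*\to\infty\). The second case is treated in Subsection 5.2.

Let \(M_k\) be the largest unsmoothed score in class \(k\), and let
\[
\Gamma=\max\{M_1+M_2,\ M_3+M_4,\ M_5,\ M_6\}.
\]
A score \(Z\) of class \(k\) is *\(K\)-critical* if \(k\le4\) and \(Z+M_{\bar k}\ge-K\), or if \(k\ge5\) and \(Z\ge-K\). A node is \(K\)-critical if one of its scores is. Let \(\mathcal B_K\) be the event that \(\Gamma\le K\) and some two \(K\)-critical nodes are adjacent.

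Let \(\pi\) be the probability, given the data, that the smoothed version of \(\Gamma\) is negative. If \(\Gamma>0\), then \(\pi=0\). If \(\Gamma\le0\) and class \(k\) has \(d_k\) scores that are \(0\)-critical, symmetry of the smoothing gives
\[
\frac1\pi=\binom{d_1+d_2}{d_1}\binom{d_3+d_4}{d_3}2^{d_5+d_6}. \tag{4.5}
\]

**Lemma 4.3.** *Suppose \(\mu^*\) is bounded. Then:*

*(a) \(\Psi\ge e^{-Cw}\) and \(\chi_1+\dots+\chi_5=o(\Psi)\).*

*(b) \(\mathbb E(1-\pi)=(1+o(1))\Psi\).*

*(c) \(\mathbb P(\mathcal B_K)=o(\Psi)\) for every fixed \(K\).*

The proof is in Appendix A.

### 4.3. Analysis

Let \(\sigma\in\{\pm1\}\) be the global sign that best aligns the spectral labels with \(x\). A node is *wrong* if its current label differs from its label in \((\sigma x,y,\sigma s)\). Let \(\mathcal T\) be the set of wrong nodes after Stage 1.

A node is *heavy* if it has a score, of some class \(k\), that is at least \(z_k(\eta/2)\). Let \(\mathcal H\) be the set of heavy nodes. The next lemma needs only (3.1).

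**Lemma 4.4.** *For every \(B>0\) there is \(K_0\) such that, for every fixed \(\epsilon'>0\), the following hold with probability \(1-O(e^{-Bw})\):*

*(a) Every heavy node has at most \(K_0\) neighbors in \(\mathcal T\cup\mathcal H\).*

*(b) Every node \(v\) has at most \(\epsilon'w_v\) neighbors in \(\mathcal T\cup\mathcal H\).*

*Proof. Spectral step.* We use the following bound [6, Corollary 3.12 and Remark 3.13]. Let \(X\) be a symmetric \(d\times d\) matrix whose entries on and above the diagonal are independent, centered and bounded by 2 in absolute value. If \(\max_i\sum_j\mathbb EX_{ij}^2\le v\), then for a universal \(C\) and all \(u\ge0\),
\[
\mathbb P(\|X\|\ge C\sqrt v+u)\le de^{-u^2/C}.
\]

In the first schedule, \(w_1\asymp\log n\). The mean matrix has rank one and norm of order \(n\). With probability \(1-e^{-Bw}\), the noise has norm \(O(n/\sqrt{\log n})\).

In the second schedule, \(w_1\asymp mp\). The mean has rank one and norm of order \(\sqrt{w_1w_3}\), and its left singular vector is proportional to \(x\) on \(\mathcal U_0\). Applying the bound to the symmetric dilation shows that the noise has norm \(O(\sqrt{w_1+w_3})\), with the same probability.

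In both cases the ratio of noise to signal vanishes. By the Davis–Kahan theorem, only \(o(n)\) spectral labels are wrong.

*Votes.* Fix a small constant \(\delta>0\). Condition on the data used before a vote, and suppose at most a fraction \(\delta\) of its source is wrong. For a target \(v\), the vote thresholds a signed sum of independent ratings or edge indicators. This sum has variance \(O(w_v)\), and its mean lies at distance at least \(cw_v\) from every incorrect decision region.

By Bernstein's inequality, the targets are wrong independently, each with probability at most \(e^{-cw_v}\). More than a fraction \(\delta\) of \(N\) targets are then wrong with probability at most \(2^Ne^{-c\delta Nw}\). Hence the event \(\mathcal G\) that every source has at most a fraction \(\delta\) wrong has probability \(1-O(e^{-Bw})\).

*Neighbors.* Cover \(\mathcal T\cup\mathcal H\) by at most eight sets: the wrong nodes of each target group, the heavy users, and the heavy movies. Fix one of them, \(\mathcal P\).

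Let \(v\) range over one side (users or movies), of size \(N'\) and scale \(w'\). Let the side containing \(\mathcal P\) have size \(N''\) and scale \(w''\). Let \(q\) be the largest adjacency probability between these sides. In all four cases,
\[
N''q\le Cw',\qquad N'q\le Cw'',\qquad\text{and so}\quad N'N''q\le e^{Cw''}.
\]

Fix \(r\), and condition on \(r\) given nodes being adjacent to \(v\). This changes each vote or score by \(O(r)\), as does conditioning on the pairs among these nodes. Use the vote bound above, or Chernoff's bound with \(J_k(\eta/2)\ge cw_k\). The conditional probability that \(\mathcal G\) holds and all \(r\) nodes lie in \(\mathcal P\) is then at most \(e^{-crw''}\). The conditional probability that \(v\) is heavy is at most \(e^{-cw'}\). Here \(c\) does not depend on \(r\).

The probability of both events is at most the geometric mean of these bounds. If \(Y_v\) counts the neighbors of \(v\) in \(\mathcal P\), we obtain
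\[
\begin{aligned}
\sum_v\mathbb E\Big[\tbinom{Y_v}r;\mathcal G\Big]&\le(Cw')^{r-1}e^{(C-cr)w''},\\
\sum_v\mathbb E\Big[\tbinom{Y_v}r;\mathcal G,\,v\in\mathcal H\Big]&\le(Cw')^{r-1}e^{-cw'/2}e^{(C-cr/2)w''}.
\end{aligned}
\]
Choose \(r\) with \(cr/2\ge C+B\). The second bound gives (a) with \(K_0=8r\). The first gives (b) by Markov's inequality, since \(Y_v>\epsilon'w'/8\) implies \(\binom{Y_v}r=\Omega((w')^r)\). ∎

#### 4.3.1. Achievability in Theorem 3.1

Suppose \(\mu^*\) is bounded, and choose \(B\) with \(e^{-Bw}=o(\Psi)\). In each round of Stage 2, call
\[
-\sigma x_ih^U_i,\qquad-y_jh^L_j,\qquad-\sigma\kappa_js_jh^S_j
\]
the *proxies* of \(U_i,L_j,S_j\). For a constant \(C_1\),
\[
|\text{proxy}-\text{score}|\le C_1\cdot(\text{number of wrong neighbors}). \tag{4.6}
\]
For \(L_j\) this requires \(S_j\le0\), so that \(|\sum_iW_{ij}|=\sum_iW_{ij}\).

Put \(K=2C_1K_0\). By Lemmas 4.3 and 4.4, the following hold outside an event of probability \(o(\Psi)\):

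- both conclusions of Lemma 4.4 hold;
- \(\mathcal B_K\) does not occur;
- \(M_k\le z_k(1-\eta)+1\) for \(k\le4\).

Assume these and \(\Gamma\le0\). Call a man–woman pair or an action–romance pair *inverted* if its two \(U\)-proxies, respectively \(L\)-proxies, have nonnegative sum. Call a sign inverted if its \(S\)-proxy is nonnegative. Since the updates are balanced, every node that is wrong after a round takes part in an inversion in that round.

*Claim. If all wrong nodes lie in \(\mathcal T\cup\mathcal H\) before a round, then every node in an inversion is heavy and \(K\)-critical.*

Suppose a pair contains a node of class \(k\) that is not heavy. By (4.1) and (4.6), its proxy sum is at most
\[
z_k(\eta/2)+z_{\bar k}(1-\eta)+1+2C_1\epsilon'w_k\le-c\eta w_k+2+2C_1\epsilon'w_k.
\]
This is negative for small \(\epsilon'\). The sign of a movie that is not heavy is not inverted either, since \(z_k(\eta/2)\le-cw_k\) for \(k=5,6\). So all nodes in inversions are heavy. Their proxies are then accurate to within \(C_1K_0\), which makes them \(K\)-critical. This proves the claim.

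After the first round, all wrong nodes are therefore heavy and \(K\)-critical, and the claim applies to the second round. As \(\mathcal B_K\) does not occur, no \(K\)-critical node now has a wrong neighbor. Its proxies thus equal its scores.

It follows that the inversions of the second round are exactly the pairs whose scores sum to zero and the signs whose score is zero. These are ties, and by (4.5) they are all resolved correctly with probability \(\pi\). Since \(\pi=0\) when \(\Gamma>0\),
\[
P_{\rm err}(\hat\phi)\le\mathbb E(1-\pi)+o(\Psi)=(1+o(1))\Psi .\qquad∎
\]

#### 4.3.2. The upper bound in Theorem 3.2(b)

After Stage 1, label every node by the signs of \(h^U,h^L,h^S\). Assume the conclusion of Lemma 4.4(b). By (4.6), a node \(v\) is then wrong only if one of its scores is at least \(-C_1\epsilon'w_v\).

Note that \(w_1\asymp D_U\log n\) and \(np\asymp D_M\log m\). For small \(\epsilon'\), Chernoff's bound and (4.2) bound the expected numbers of such users and movies by \(n^{1-(1-\gamma/4)D_U}\) and \(m^{1-(1-\gamma/4)D_M}\). Let \(k_1,k_2\) be the integer parts of five times these bounds. With probability at least \(\frac12\), at most \(k_1\) users and \(k_2\) movies are wrong.

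Now choose a uniformly random labeling within these Hamming distances of the current one, and normalize its global sign. This gives
\[
1-P^*\ge\tfrac12(n+1)^{-k_1}(3m+1)^{-k_2}.
\]
We have \(k_1=0\) if \(D_U\ge2\), and \(k_1\le5n^{1-D_U+\gamma/2}\) otherwise. The analogous statement holds for \(k_2\). Taking logarithms proves the bound. ∎

## 5. Proof of Converse

Under a uniform prior on any subset of \(\Xi\), maximum likelihood (ML) over that subset, with uniform tie-breaking, minimizes the average error. This average error is a lower bound on \(P^*\).

All balanced labelings have the same number of within-community pairs. Up to a term that does not depend on \(\xi\), the log-likelihood is therefore
\[
\begin{aligned}
&\frac{g_1}2\sum_{i<i'}G_1(i,i')x_ix_{i'}+\frac{g_2}2\sum_{j<j'}G_2(j,j')y_jy_{j'}\\
&\qquad+\sum_{V_{ij}=x_is_j}\log(1-\theta_j)+\sum_{V_{ij}=-x_is_j}\log\theta_j .
\end{aligned}
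\]
Changing one label at each of several pairwise nonadjacent nodes changes this expression by the sum of the corresponding scores. Swapping two adjacent users or two adjacent movies adds a correction \(-2g_1\) or \(-2g_2\). Fix a constant \(K>2\max\{|g_1|,|g_2|\}\).

Let \(\Delta=\lfloor\min\{n,m\}^{1/4}\rfloor\). Call \(\xi\) *interior* if both sums in the definition of \(\Xi\) exceed \(2\Delta\). An interior \(\xi\) stays in \(\Xi\) after at most \(\Delta\) swaps on each side. The two sums are shifted and scaled hypergeometric variables, with point probabilities \(O(n^{-1/2})\) and \(O(m^{-1/2})\). Hence a fraction \(1-o(1)\) of \(\Xi\) is interior.

### 5.1. Theorem 3.1 when \(\mu^*\) is bounded

Use the uniform prior on \(\Xi\). Let the truth be interior, and suppose \(\mathcal B_K\) does not occur.

If \(\Gamma>K\), a swap or sign change attaining \(\Gamma\) strictly increases the likelihood. The same holds if \(0<\Gamma\le K\), because a pair attaining \(\Gamma\) is \(K\)-critical and hence nonadjacent. In both cases ML fails.

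Now let \(\Gamma\le0\). Change any collection of \(0\)-critical labels that preserves balance. The nodes involved are nonadjacent and their scores sum to zero, so the likelihood is unchanged. This remains true if both labels of one movie are changed, because \(S_j=0\) makes the sign irrelevant under either genre.

By (4.5) and Vandermonde's identity, there are \(1/\pi\) such collections, including the empty one. If \(\min\{d_1,d_2\}\) and \(\min\{d_3,d_4\}\) are both at most \(\Delta\), all the resulting labelings lie in \(\Xi\). Otherwise at least \(\Delta\) single swaps do.

In every case, ML fails with conditional probability at least
\[
1-\max\{\pi,1/\Delta\}\ge(1-1/\Delta)(1-\pi).
\]
Averaging and applying Lemma 4.3 gives
\[
P^*\ge(1-o(1))\big(\mathbb E(1-\pi)-\mathbb P(\mathcal B_K)\big)=(1-o(1))\Psi .\qquad∎
\]

### 5.2. Theorem 3.1 when \(\mu^*\to\infty\)

Pass to a subsequence on which \(\mu_k,\mu_{\bar k}\to\infty\) for one \(k\in\{1,3,5\}\). For \(l\in\{k,\bar k\}\), count the smoothed scores of class \(l\) above \(z_l(\frac12)+K+2\). The mean of this count diverges by Lemma 4.1. Its variance is of smaller order than its squared mean, by Lemma 4.2(c).

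Both counts are therefore positive with probability \(1-o(1)\), and then \(\Gamma>K\). ML fails on this event for every interior truth, so \(P_{\rm err}(\hat\phi)\ge P^*\to1\). The divergence of the same means makes the corresponding factor in (3.2) vanish, so \(\Psi\to1\). ∎

### 5.3. The lower bound in Theorem 3.2(b)

We restrict attention to a small, sparsely connected set of nodes, as in [1, 14]. The maximum in the bound exceeds one. So it suffices to treat each of \(D_G,D_U,D_S\) when it is at most \(1-\gamma\).

Suppose \(D_G\le1-\gamma\). Put \(r=\lfloor m^{1-\gamma/4}\rfloor\) and \(b=\lceil m^{1-D_G-\gamma/2}\rceil\). Choose a member of \(\Xi\) and a set \(\mathcal S\subset[m/2]\) containing \(r\) movies of each genre. Take the uniform prior on rearrangements of the genres within \(\mathcal S\). All of these lie in \(\Xi\).

For \(j\in\mathcal S\), let \(L_j'\) be \(L_j\) with the pairs inside \(\mathcal S\) omitted. These variables are independent of each other and of the edges inside \(\mathcal S\). The omission changes the cumulant function and its first two derivatives by \(o(1)\), so the proof of Lemma 4.1 still applies. At the minimizer of the cumulant function, it gives
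\[
\mathbb P(L'_j>0)=m^{-D_G+o(1)}.
\]
With probability at least \(1-2e^{-b}\), each genre therefore has \(b\) movies in \(\mathcal S\) with \(L'_j>0\).

If none of \(b\) given movies is isolated within \(\mathcal S\), then at least \(b/2\) of at most \(2rb\) specified pairs are edges. This has probability at most \((4er\max\{\alpha_2,\beta_2\})^{b/2}\le e^{-b}\).

Swapping two such isolated movies of different genres strictly increases the likelihood. Thus \(1-P^*\le4e^{-b}\), as required. The case \(D_U\le1-\gamma\) is identical, with users in place of movies.

Finally, suppose \(D_S\le1-\gamma\). Fix \(x,y\) and take \(s\) uniform. ML fails if any of the \(m/2\) independent scores of class 5 is positive. Hence
\[
1-P^*\le e^{-F_5(1)}=\exp\big(-m^{1-D_S+o(1)}\big).\qquad∎
\]

## 6. Conclusion and future directions

In the model of [14] with unequal noise levels and sparse sampling, the minimax error probability is asymptotic to (3.2), and a polynomial-time estimator attains it. This settles the threshold and algorithmic questions raised there for that regime. Three questions remain.

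1. Theorem 3.2(b) gives the exponent of \(-\log(1-P^*)\), but not its leading constant.
2. Our estimator uses the model parameters. We have not shown that the factor \(1+o(1)\) survives when they must be estimated.
3. With more than two balanced communities, labels can be permuted along longer cycles. These may create further regimes of the error exponent.

## Appendix A. Proof of Lemma 4.3

Let \(\mathbb P_0\) be the law of five independent standard exponential variables, and let
\[
\mathcal D=\{u:\ q_1(u_1)+q_2(u_2)>0,\ \text{or } q_3(u_3)+q_4(u_4)>0,\ \text{or } q_5(u_5)>0\}.
\]
This is a *down-set*: it is closed under decreasing coordinates. By (3.2), \(\Psi=\mathbb P_0(\mathcal D)\).

For \(k\le5\), let \(\rho_k\) be the value of \(F_k\) at the largest smoothed score of class \(k\). That score equals \(q_k(\rho_k)\) almost surely. A union bound gives \(\mathbb P(\rho_k\le b)\le b\).

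**Step 1: part (a).** Let \(k\in\{1,3\}\) and \(t\in[0,1]\). If \(u_k<F_k(z_k(t)+1)\) and \(u_{\bar k}<F_{\bar k}(z_{\bar k}(1-t)+1)\), then \(q_k(u_k)+q_{\bar k}(u_{\bar k})>0\) by (4.1). Using (4.3), we get
\[
\mathbb P_0\big(q_k(u_k)+q_{\bar k}(u_{\bar k})>0\big)\ge c\min\{1,F_k(z_k(t))\}\min\{1,F_{\bar k}(z_{\bar k}(1-t))\}. \tag{A.1}
\]
Also \(z_5(\frac12)=0\), so \(\Psi\ge1-e^{-\mu_5}\ge c\mu_5\). With \(t=\frac12\) and Lemma 4.1, these bounds give \(\Psi\ge e^{-Cw}\).

By (4.4) and Lemma 4.1, \(\chi_k=o(\mu_k\mu_{\bar k}/N_k)\). For \(k\le5\), both \(\mu_k\) and \(\mu_{\bar k}\) are at most \(N_k\), and their minimum is bounded. Hence
\[
\mu_k\mu_{\bar k}/N_k\le C\min\{1,\mu_k\}\min\{1,\mu_{\bar k}\}\le C\Psi,
\]
which proves (a).

Class 6 is negligible. For fixed \(K\), Lemma 4.1 gives
\[
\mathbb P(M_6\ge-K)\le C\mu_5\Big(\frac{1-p\nu_R}{1-p\nu_A}\Big)^n=o(\Psi). \tag{A.2}
\]

**Step 2: Poisson approximation with relative error.** Fix \(R\ge1\). We claim that, uniformly over \(\mathcal J\subseteq[5]\) and \(b_k\in[\chi_k,R]\),
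\[
\mathbb P(\rho_k\le b_k\text{ for all }k\in\mathcal J)=\prod_{\mathcal J}(1-e^{-b_k})+o\Big(\prod_{\mathcal J}b_k\Big). \tag{A.3}
\]
Let \(X_k\) count the smoothed scores of class \(k\) above \(q_k(b_k)\). This level is at most \(z_k(1)\), since \(F_k(z_k(1))<\chi_k\). For fixed \(r_k\ge1\),
\[
\mathbb E\prod_{\mathcal J}\binom{X_k}{r_k}=(1+o(1))\prod_{\mathcal J}\frac{b_k^{r_k}}{r_k!}.
\]
Indeed, Lemma 4.2(c) handles choices of distinct nodes. Choices that use a movie twice form a fraction \(O(1/m)\) of all choices, and Lemma 4.2(a) handles these.

Replace each indicator \(\mathbf 1\{X_k\ge1\}\) by \(\sum_{r=1}^H(-1)^{r-1}\binom{X_k}r\), which differs from it by at most \(\binom{X_k}{H+1}\). The product of the indicators changes by at most
\[
\prod_{\mathcal J}\Big(X_k+\tbinom{X_k}{H+1}\Big)-\prod_{\mathcal J}X_k.
\]
The mean of this expression is at most \(2\big[(1+R^H/(H+1)!)^5-1\big]\prod_{\mathcal J}b_k\). The same moment formulas and bounds hold for independent Poisson variables with means \(b_k\). Letting \(n\to\infty\) and then \(H\to\infty\) proves (A.3).

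**Step 3: part (b).** Fix \(\gamma>0\), and let \(R\) be a power of \(1+\gamma\). Partition \((0,\infty)\) into \((R,\infty)\) and the intervals \((b/(1+\gamma),b]\), where \(b\le R\) runs over the integer powers of \(1+\gamma\).

A *cell* is a product of five such intervals. It is *regular* if its \(k\)-th lower endpoint is at least \(\chi_k\) for every \(k\). By part (a), the other cells have total mass \(o(\Psi)\), both under \(\mathbb P_0\) and under the law of \(\rho\).

The \(\mathbb P_0\)-mass of a cell is at least \(c_{\gamma,R}\) times the product of its finite upper endpoints. Taking differences in (A.3) therefore gives
\[
\mathbb P(\rho\in Q)=(1+o(1))\mathbb P_0(Q)\quad\text{uniformly over regular cells }Q. \tag{A.4}
\]

Let \(\mathcal E\) be any down-set, and put \(\varphi(u)_k=\min\{u_k,R\}/(1+\gamma)\). Every cell that meets \(\mathcal E\) lies in the down-set \(\varphi^{-1}(\mathcal E)\). Moreover,
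\[
\mathbb P_0(\varphi^{-1}(\mathcal E))\le\Big(\frac{1+\gamma}{1-e^{-R}}\Big)^5\mathbb P_0(\mathcal E). \tag{A.5}
\]
To see this, apply \(\varphi\) one coordinate at a time. Sections of a down-set are initial intervals, and \(1-e^{-(1+\gamma)b}\le(1+\gamma)(1-e^{-b})\).

Conversely, the cells contained in \(\mathcal E\) cover \((1+\gamma)^{-1}(\mathcal E\cap(0,R]^5)\). The exponential density is decreasing, so a change of variables and Harris's inequality show that this set has mass at least
\[
\Big(\frac{1-e^{-R}}{1+\gamma}\Big)^5\mathbb P_0(\mathcal E).
\]
Take \(\mathcal E=\mathcal D\) and sum (A.4) over cells. Letting \(n\to\infty\), and then \(\gamma\to0\) and \(R\to\infty\), gives \(\mathbb P(\rho\in\mathcal D)=(1+o(1))\Psi\). Together with (A.2), this proves (b).

**Step 4: part (c).** By (A.2), we may assume that no score of class 6 is \(K\)-critical. On \(\mathcal B_K\), every \(K\)-critical score is within \(2K\) of the maximum of its class. Also \(\rho\in\mathcal D'\), where \(\mathcal D'\) is defined like \(\mathcal D\) with \(-K-2\) in place of \(0\).

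By (4.3), if \(u\in\mathcal D'\) and \(u_k\ge\chi_k\) for all \(k\), then \(u/C\in\mathcal D\). A change of variables gives
\[
\mathbb P_0(\mathcal D')\le C^5\Psi+o(\Psi).
\]
Use the cells of Step 3 with \(\gamma=1\). By (A.4), (A.5) and Harris's inequality,
\[
\mathbb P\big(\rho\in\mathcal D',\ \max_k\rho_k>R\big)\le Ce^{-R}\Psi+o(\Psi),
\]
where \(C\) does not depend on \(R\).

Now let \(Q\) be a bounded regular cell with upper endpoints \(b_k\). On \(\mathcal B_K\cap\{\rho\in Q\}\), take critical scores of two adjacent nodes, and add the largest score of each class among 1–5 not yet represented. This gives five or six distinct scores. After smoothing, each exceeds the level \(q_k(b_k)-2K-2\) of its class.

A union bound using Lemma 4.2(b) and (4.3) bounds the probability of this event by
\[
C\bar p(1+R)\prod_kb_k\le C_R\,\bar p\,\mathbb P_0(Q).
\]
By (A.5), the sum over cells meeting \(\mathcal D'\) is at most \(C_R\bar p\,\Psi=o(\Psi)\). Letting \(R\to\infty\) proves (c). ∎

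## Appendix B. Proof of Theorem 3.2(a)

By Theorem 3.1, it suffices to evaluate \(\Psi\). It lies between the largest and the sum of the probabilities of the three events that define \(\mathcal D\).

The third event has probability \(1-e^{-F_5(0)}\). By Lemma 4.1 and (4.2), its negative logarithm is \((1+o(1))(D_S-1)\log m\).

For \(k\in\{1,3\}\), let \(\Psi_k=\mathbb P_0(q_k(u_k)+q_{\bar k}(u_{\bar k})>0)\) and \(f(t)=-\Lambda_k(t)-\log N_k\). Let \(t\) maximize \(f(t)/\max\{t,1-t\}\), and call the maximum \(E\). The hypothesis and (4.2) give \(E\asymp w_k\). Since \(f(0)\) and \(f(1)\) are negative, \(0<t<1\). We show that \(-\log\Psi_k=(1+o(1))E\).

*Upper bound on \(\Psi_k\).* Chernoff's bound and (4.1) give, for all \(z\),
\[
F_k(z)\le Ce^{-f(t)-tz},\qquad F_{\bar k}(-z)\le Ce^{-f(t)+(1-t)z}.
\]
On the event defining \(\Psi_k\), take \(z=q_k(u_k)\). Then \(u_k=F_k(z)\) and \(u_{\bar k}\le F_{\bar k}(-z)\), so
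\[
u_k^{1-t}u_{\bar k}^{\,t}\le Ce^{-f(t)}.
\]
For fixed \(\gamma\in(0,1)\), apply Markov's inequality to the left side raised to the power \(-(1-\gamma)/\max\{t,1-t\}\). The negative moments of an exponential variable of order at most \(1-\gamma\) are bounded. Hence \(\Psi_k\le C_\gamma e^{-(1-\gamma)E}\).

*Lower bound on \(\Psi_k\).* Put \(a=f(t)-tf'(t)\) and \(b=f(t)+(1-t)f'(t)\). By (4.1),
\[
a=J_k(t)-\log N_k,\qquad b=J_{\bar k}(1-t)-\log N_k+o(1).
\]
So (A.1) and Lemma 4.1 yield
\[
-\log\Psi_k\le\max\{a,0\}+\max\{b,0\}+O(\log w_k).
\]
The optimality of \(t\) leaves three cases.

- If \(t>\frac12\), stationarity of \(f(t)/t\) gives \(a=0\) and \(b=E\).
- If \(t<\frac12\), stationarity of \(f(t)/(1-t)\) gives \(b=0\) and \(a=E\).
- If \(t=\frac12\), the one-sided derivatives give \(a,b\ge0\), and \(a+b=E\).

In each case, \(-\log\Psi_k\le(1+o(1))E\).

For \(k=3\), (4.2) gives \(E=(1+o(1))E_G\log m\). For \(k=1\), classes 1 and 2 have the same law, so \(f\) is concave and symmetric about \(\frac12\) up to \(o(1)\). Hence \(E=2f(\frac12)+o(1)=(2+o(1))(D_U-1)\log n\). ∎
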